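\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The narrowest equilibrium place fields of Battaglia-Treves networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of place cells represents a position by a bump of activity in one of several stored {\em charts}. We consider the Battaglia-Treves model with $N\to\infty$ binary neurons, where each chart enters the Hebbian couplings through unit vectors in $\R^d$. With a single chart, inhibition can make the bump arbitrarily narrow already for $d=2$. We show that the other charts forbid this at equilibrium, and we find the limit they impose, to exponential order in $d$.

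If the number $K$ of charts diverges, at most linearly in $N$, a bump carrying almost all the activity must cover a fraction at least $e^{-(1+o(1))d/2}$ of the environment. This holds for every environment, centred embedding, inhibition strength and positive noise, with no replica-symmetry assumption. Conversely, on flat tori of any fixed dimension and for large even $d$, we construct translation-invariant kernels that approach this exponent. They store extensively many charts, provided that load and noise are at most a small constant times the bump size divided by $d$. For fixed $K\ge2$, translation-invariant kernels and states that retrieve one chart only, the sharp size is $e^{-(R_K+o(1))d/2}$, with explicit constants $R_2\approx1.18$ and $R_K\to1$.
\end{abstract}

\section{Introduction}

A hippocampal place cell is active in a small part of the environment, its {\em place field} \cite{OKeefe}, and the same cells are reused in many environments with unrelated arrangements of their fields. Continuous-attractor networks reproduce both facts by adding up one Hebbian term per environment, or {\em chart} \cite{BT,MR1}. A position is then represented by a bump of activity in one chart. In a translation-invariant network, the size of this bump is also the size of a place field.

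Centonze, Treves, Agliari and Barra \cite{CTAB} analysed such a network, the Battaglia-Treves model with binary neurons, by Guerra's interpolation. Their charts are embedded in the sphere $S^{d-1}$, and the network is equivalent to a bipartite one with a $d$-dimensional hidden {\em chart cell} for each chart. At low storage they reduce the analysis to a single chart. At high storage they keep one chart as the signal, assume replica symmetry and find a positive capacity. For the circle, with $d=2$, this capacity peaks where the bump covers about half of the environment.

We ask how far the spatial precision of this model can be improved: {\em given $d$, how narrow can an equilibrium bump be, if the embedding, the inhibition and the noise are all chosen freely?} The one-chart theory puts no limit on it. A limit exists, however, because a sparse set of neurons can be weakly correlated with many charts at once. A set of density $a$ gains in this way a squared overlap of at least about $(2/d)\,a^2\ln(1/a)$, whereas one chart can give at most $a^2$. We turn this comparison into the lower bound $a\ge e^{-(1+o(1))d/2}$, valid at every finite load when the number of charts diverges. We then prove that the exponent is sharp, by winding the environment in $S^{d-1}$ with random frequencies. For these kernels all the low-energy states are close to single convex bumps in single charts. For translation-invariant kernels we also find the sharp exponent for each fixed number of charts.

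The dependence of retrieval on the kernel and on the field size has been studied at the replica-symmetric level in \cite{BT,MR1} and, for general positive semi-definite kernels, in \cite{Centonze}; dense networks are treated in \cite{Dense}. Battista and Monasson \cite{BM} use replica methods for a different notion of resolution, the spacing of prescribed fixed points under optimized couplings. The competition between pure states and large, nearly Gaussian mixtures goes back to Amit, Gutfreund and Sompolinsky \cite{AGS}, and states localized in two charts appear as transition states in \cite{MR2}. For the Hopfield model, one retained pattern is now known to give the exact free energy \cite{ABCHIM}. Finally, place fields have long been modelled as sums of periodic inputs \cite{Solstad}, and codes with several periods are known to have exponentially large range or precision \cite{Fiete,SF,Mathis}. Our kernels are of this type. We are not aware of an earlier determination of the limit that cross-talk sets on such codes in a Hebbian network.

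The paper is organized as follows. Sec.~\ref{sec:model} gives the definitions (Sec.~\ref{sec:def}), shows what the one-chart reduction misses (Sec.~\ref{sec:one}) and states the results (Sec.~\ref{sec:res}). Sec.~\ref{sec:tech} proves the lower bounds (Sec.~\ref{sec:lower}) and analyses the construction at low storage (Sec.~\ref{sec:low}) and high storage (Sec.~\ref{sec:high}). Sec.~\ref{sec:concl} concludes, and App.~\ref{app} selects the frequencies.

\section{The model: from charts to the size of a place field}\label{sec:model}

\subsection{Charts, cost function and localized states}\label{sec:def}

The environment is a probability space, whose measure we call {\em volume}. An {\em embedding} is a measurable map $\eta$ from it to $S^{d-1}$ with $\E\eta=0$. The position $\theta_i^\mu$ of neuron $i\le N$ in chart $\mu\le K$ is drawn from the volume, independently for all $i,\mu$. We always assume $K=O(N)$, and we let $N\to\infty$ at fixed $d$. ``With high probability'' refers to the positions, in this limit.

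\begin{definition}[Cost function]
For $s\in\{0,1\}^N$, the activity and the overlaps are
\[
m=\frac1N\sum_i s_i,\qquad x_\mu=\frac1N\sum_i s_i\,\eta(\theta_i^\mu),\qquad x=(x_1,\dots,x_K)\in\R^{dK}.
\]
As in \cite{CTAB}, with the diagonal terms included, the Hamiltonian at inhibition $\lambda>0$ is
\begin{equation}\label{eq:H}
H_N(s)=-\frac N2\Big(|x|^2-(\lambda-1)m^2\Big).
\end{equation}
The Gibbs measure at inverse noise $\beta\in(0,\infty)$ is $e^{-\beta H_N(s)}/Z_N$.
\end{definition}

\begin{definition}[Fields and localized states]
A {\em field} is a set $S=\{\theta:z\cdot\eta(\theta)>t\}$, with $z\in\R^d$ and $t\in\R$. Its {\em coherent state} in chart $\mu$ is $s_i=\one_S(\theta_i^\mu)$. A configuration is {\em $(a,p)$-localized} in chart $\mu$ if a fraction at least $p$ of its active neurons lie, in that chart, in one field of volume at most $a$. Its {\em cross-talk} relative to $\mu$ is $\sum_{\nu\ne\mu}|x_\nu|^2$.
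\end{definition}

A field is the set of cells that a chart cell in state $z$ drives above the threshold $t$. It need not be connected. For the circle with $\eta=(\cos\theta,\sin\theta)$, the fields are the arcs used in \cite{CTAB}.

\begin{definition}[Invariant kernels]
On the torus $\T^D=(\R/2\pi\mathbb Z)^D$ with normalized volume, an {\em invariant kernel with $n$ harmonics} is given by frequencies $k_j\in\mathbb Z^D\setminus\{0\}$ and weights $w_j\ge0$ of sum one:
\[
\eta(\theta)=\big(\sqrt{w_j}\cos k_j\cdot\theta,\ \sqrt{w_j}\sin k_j\cdot\theta\big)_{j\le n},\qquad
\cK(\theta)=\sum_jw_j\cos k_j\cdot\theta .
\]
Thus $d=2n$ and $\eta(\theta)\cdot\eta(\theta')=\cK(\theta-\theta')$.
\end{definition}

\subsection{What the one-chart reduction misses}\label{sec:one}

\begin{definition}[Profiles]
A {\em profile} is a measurable function $\rho(\theta^1,\dots,\theta^K)\in[0,1]$ of $K$ independent positions. We put
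\[
m(\rho)=\E\rho,\qquad x_\mu(\rho)=\E[\rho\,\eta(\theta^\mu)],\qquad \cE(\rho)=|x(\rho)|^2-(\lambda-1)m(\rho)^2 .
\]
\end{definition}

At fixed $K$ and zero noise, the mean-field problem is to maximize $\cE$. Take the circle with the cosine kernel, $K=1$ and $1<\lambda<2$. The maximizers are arcs, whose half-width $\varphi\in(0,\pi/2)$ solves $\sin2\varphi=2(\lambda-1)\varphi$. Hence $\varphi\to0$ as $\lambda\uparrow2$.

Now store a second chart, and replace the arc by the set $\{|\theta^1|<\varphi+\epsilon\cos\theta^2\}$. The activity is unchanged, while
\[
|x_1|=\frac{\sin\varphi}{\pi}\Big(1-\frac{\epsilon^2}{4}\Big)+O(\epsilon^4),\qquad |x_2|=\frac{\epsilon}{2\pi}.
\]
So $\cE$ changes by $\epsilon^2\cos(2\varphi)/(4\pi^2)+O(\epsilon^4)$. An arc shorter than a quarter of the circle is therefore not even locally optimal, and the one-chart reduction fails at zero noise for $1+2/\pi<\lambda<2$. The theorems below measure this obstruction when the kernel is free to vary.

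\subsection{The narrowest place fields}\label{sec:res}

Let $U(a)$ be the standard Gaussian density evaluated at the upper $a$-quantile. Then $U(a)/a$ is the mean of a standard Gaussian above that quantile, and $U(a)/a\sim\sqrt{2\ln(1/a)}$ as $a\to0$.

\begin{theorem}[Lower bound, many charts]\label{thm:many}
Let $K\to\infty$ with $K=O(N)$. Fix any environment, embedding in $S^{d-1}$, $\beta$ and $\lambda$. If $0<a<p\le1$ and
\begin{equation}\label{eq:U}
\frac{p-a}{1-a}\cdot\frac{U(a)}{a}>\sqrt d ,
\end{equation}
then the Gibbs weight of the configurations that are $(a,p)$-localized in some chart tends to zero in probability.
\end{theorem}

For $d=2$ and $p$ close to one, this excludes fields covering at most $19\%$ of the environment. For large $d$ it excludes $a=e^{-Rd/2}$ whenever $Rp^2>1$.

To treat a fixed number of charts, let $I_0(\kappa)=\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos\psi}d\psi$ and
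\begin{equation}\label{eq:RK}
\cI(y)=\sup_{\kappa\ge0}\{\kappa y-\ln I_0(\kappa)\},\qquad R_K=K\,\cI(K^{-1/2}),\qquad R_\infty=1 .
\end{equation}
The function $\cI$ is continuous and increasing on $[0,1)$, diverges at $1$, and equals $y^2+O(y^4)$ near $0$. So $R_K\to R_\infty$, and numerically $R_2\approx1.18$.

\begin{theorem}[Lower bound, $K$ charts]\label{thm:fixed}
Fix $2\le K<\infty$ and $R>R_K$. There are $\delta>0$ and $n_0$ such that the following holds for every invariant kernel with $n\ge n_0$ harmonics and all $\beta,\lambda$. The Gibbs weight of the configurations that are $(e^{-Rn},1-\delta)$-localized in some chart, with cross-talk at most $\delta m^2$, tends to zero in probability.
\end{theorem}

\begin{theorem}[Matching construction]\label{thm:constr}
Fix $D\ge1$, $K_0\in\{2,3,\dots,\infty\}$ and $0<R<R_{K_0}$, and put $a=e^{-Rn}$. There is $\lambda\in(7/4,2)$ such that, for all large $n$, there are an invariant kernel on $\T^D$ with $n$ harmonics, a convex field $S_*$ and a number $E_*<0$ with the following property.

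For every $\delta\in(0,1/8)$ there is $C$, independent of $n$, such that $E_*+a^2/C<0$ and, if
\[
K\le\min\Big\{K_0,\ \frac{a}{Cn}\,N\Big\},
\]
then with high probability:
\begin{enumerate}
\item[(i)] The coherent states of all translates of $S_*$, in all charts, have $H_N\le N(E_*+o(1))$.
\item[(ii)] Every $s$ with $H_N(s)\le N(E_*+a^2/C)$ has $a/C\le m\le Ca$. Moreover, it differs in at most $\delta mN$ neurons from the coherent state, in some chart $\mu$, of a convex field of volume at most $a$ and diameter at most $Ca^{1/D}$. Its cross-talk relative to $\mu$ is at most $\delta m^2$.
\item[(iii)] If $\beta\ge Cn/a$, the configurations in (ii) have Gibbs weight $1-o(1)$.
\end{enumerate}
\end{theorem}

Call $R$ {\em attainable with $K$ charts} if, for every $\delta>0$ and all large $n$, some invariant kernel with $n$ harmonics and some $\beta,\lambda$ give Gibbs weight tending to one to the $(e^{-Rn},1-\delta)$-localized configurations with cross-talk at most $\delta m^2$. Here $K=\infty$ stands for some diverging sequence $K=O(N)$. The three theorems give at once

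\begin{corollary}
For $K\in\{2,3,\dots,\infty\}$, the supremum of the attainable exponents is $R_K$. The value $R_\infty=1$ is unchanged if one demands a positive load $K/N$, allows arbitrary environments and embeddings in $S^{2n-1}$, or drops the condition on the cross-talk.
\end{corollary}

Thus, with many charts, place fields of relative size $a\to0$ require $d=(2+o(1))\ln(1/a)$ hidden coordinates per chart, and this number suffices.

\begin{remark}
In Theorem~\ref{thm:constr} the charts are separated by extensive energy barriers. Indeed, a configuration in (ii) has negative energy, so $|x_\mu|^2\ge m^2/2$, while $|x_\nu|^2\le m^2/8$ for $\nu\ne\mu$. A single flip cannot change $\mu$, so any path between two charts must leave the set in (ii).
\end{remark}

\begin{remark}
By the law of large numbers, the cross-talk of a given coherent state is $mK/N+o(1)$. Hence (i) and (ii) cannot both hold at loads above a constant times $a$. The load in Theorem~\ref{thm:constr} is within a factor $O(d)$ of this limit.
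\end{remark}

\section{Exchange and coding techniques for place cells}\label{sec:tech}

We use two classical tools.

{\em Convex concentration} (a consequence of \cite[Thm.~4.1.1]{Talagrand}). If $G$ is a convex $L$-Lipschitz function of independent random vectors, each lying in a Euclidean unit ball, then $\Prob(|G-\mathrm{med}\,G|\ge r)\le4e^{-r^2/(16L^2)}$. In particular, mean and median differ by $O(L)$.

{\em Uniform law of large numbers} \cite{VC}. Half-spaces of $\R^d$ cut at most $(N+1)^{d+1}$ subsets out of $N$ points. The empirical frequencies of intersections of two half-spaces converge uniformly, with exponentially small probability of any fixed deviation. The convergence is therefore simultaneous in all $K=O(N)$ charts. By integration over levels, it extends to the averages of $\one_S\,\eta$, for fields $S$, and of $(z\cdot\eta-t)_+$, for bounded $(z,t)$.

\subsection{Lower bounds at any storage}\label{sec:lower}

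\begin{lemma}\label{lem:apriori}
There are $\Lambda,m_*>0$ such that, with high probability, $|x(s)|^2\le\Lambda^2m(s)$ for all $s$, and $\{m<m_*\}$ has Gibbs weight $o(1)$.
\end{lemma}

\begin{proof}
For fixed $s$, the norm $|x(s)|$ is convex and $\sqrt{m/N}$-Lipschitz in the vectors $\eta(\theta_i^\mu)$, and $\E|x(s)|^2=Km/N$. Take $\Lambda=4+\sup_N\sqrt{2K/N}$. The first claim fails for a given $s$ with probability at most $4e^{-N}$, and there are $2^N$ configurations.

Consequently $\{m<m_*\}$ contributes to $Z_N$ at most
\[
\exp\Big(Nm_*\big[\ln(e/m_*)+\beta(\Lambda^2+|\lambda-1|)/2\big]\Big).
\]
On the other hand $Z_N\ge\binom N\ell e^{-\beta|\lambda-1|\ell^2/(2N)}\ge e^{cN}$ for some $c>0$, on taking $\ell/N$ close to a small positive constant. Choose $m_*$ small.
\end{proof}

The next lemma replaces the neurons of a field by equally many neurons selected by a few charts together. The remaining charts do not notice the exchange, so their free energy never has to be computed. Convex concentration is used in a similar way in \cite{BD}, to control the choice of retained patterns in the Hopfield model.

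\begin{lemma}[Exchange]\label{lem:exchange}
Let $B$ be a fixed finite set of charts, $z=(z_\nu)_{\nu\in B}$ a unit vector, and $X=\sum_{\nu\in B}z_\nu\cdot\eta(\theta^\nu)$. Suppose that $0<a<p\le1$, $\delta>0$ and $t$ satisfy
\begin{equation}\label{eq:exch}
\Prob(X\ge t)>a,\qquad \chi\,\frac{p-a}{1-a}>\sqrt{1+\delta},\qquad\text{where }\chi=\E[X\mid X\ge t].
\end{equation}
Then the configurations that are $(a,p)$-localized in some chart $\mu$ and satisfy $\sum_{\nu\in B\setminus\{\mu\}}|x_\nu|^2\le\delta m^2$ have Gibbs weight tending to zero in probability.
\end{lemma}

\begin{proof}
Call these configurations bad. By Lemma~\ref{lem:apriori} we may assume $m\ge m_*$. Choose $a'\in(a,p)$ for which \eqref{eq:exch} still holds. With high probability, every field of volume at most $a$ contains at most $a'N$ neurons in every chart.

For a set $A$ of neurons, let $\mathcal C(A)$ be the set of configurations with $\ell_1$ active neurons in $A$ and $\ell_2$ outside $A$. The bad configurations are covered by polynomially many classes $(\mu,A,\ell_1,\ell_2)$, in which $A$ is cut out by a field in chart $\mu$ and
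\[
|A|\le a'N,\qquad m=(\ell_1+\ell_2)/N\ge m_*,\qquad \ell_1\ge pmN .
\]
It suffices to bound the weight of the bad configurations in each class by $e^{-cN}$.

Let $x_{\rm rest}$ collect the overlaps with the charts outside $B\cup\{\mu\}$. Let $\phi(r)=r^2$ for $r\le\Lambda$ and $\phi(r)=2\Lambda r-\Lambda^2$ otherwise, and put
\[
G(A)=\ln\sum_{s\in\mathcal C(A)}e^{\beta N\phi(|x_{\rm rest}|)/2}.
\]
For fixed $A$, this is a convex $\beta\Lambda\sqrt N$-Lipschitz function of the vectors of the remaining charts. Its mean $\overline G$ depends on $A$ only through $|A|$. Condition on chart $\mu$, apply convex concentration, and take a union bound. With high probability, $G(A)\le\overline G+N^{2/3}$ for all classes. Since $|x_\mu|\le m$ and $|x_{\rm rest}|\le\Lambda$, the bad configurations of a class contribute to $Z_N$ at most
\begin{equation}\label{eq:up}
\exp\Big(\overline G+N^{2/3}+\frac{\beta N}2\big[1+\delta-(\lambda-1)\big]m^2\Big).
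\end{equation}

Let $X_i$ be the value of $X$ at neuron $i$, and let $A'$ consist of the $|A|$ neurons with the largest $X_i$. The mean $\overline X$ of $X_i$ over $A'$ is at least $\chi-o(1)$, and $N^{-1}\sum_iX_i=o(1)$. Put $Y(s)=N^{-1}\sum_is_iX_i$ and
\[
G'=\ln\sum_{s\in\mathcal C(A')}e^{\beta N[\phi(|x_{\rm rest}|)+Y^2]/2}.
\]
Since $\phi(|x_{\rm rest}|)+Y^2\le|x|^2$, we have $\ln Z_N\ge G'-\beta N(\lambda-1)m^2/2$.

Condition on the charts in $B$, and let $\E'$ average over the remaining charts. As before, with high probability $G'\ge\E'G'-N^{2/3}$ for all classes. Let $\omega$ be the Gibbs average associated with $G(A')$. Jensen's inequality gives
\[
\E'G'\ge\overline G+\frac{\beta N}2\big(\E'\omega(Y)\big)^2 .
\]
By exchangeability, $\E'\omega(s_i)$ equals $\ell_1/|A|$ on $A'$ and $\ell_2/(N-|A|)$ off $A'$. Hence
\[
\E'\omega(Y)=\overline X\Big(\frac{\ell_1}N-\frac{\ell_2}N\,\frac{|A|}{N-|A|}\Big)+o(1)\ge m\chi\,\frac{p-a'}{1-a'}-o(1).
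\]
By \eqref{eq:exch} and $m\ge m_*$, the resulting lower bound on $Z_N$ exceeds \eqref{eq:up} by a factor $e^{cN}$, uniformly over the classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The covariance of $\eta$ has trace one, so some unit vector $e$ has $\sigma^2=\E(e\cdot\eta)^2\ge1/d$. For a block $B$ of $k$ charts, take $z_\nu=e/\sqrt k$. As $k\to\infty$, the variable $X$ converges in law to $\mathcal N(0,\sigma^2)$, and its variance stays equal to $\sigma^2$. Take $t$ slightly below the upper $a$-quantile of this limit. By \eqref{eq:U}, condition \eqref{eq:exch} holds for some finite $k$ and some $\delta>0$.

Since $K\to\infty$, we can fix more than $\Lambda^2/(\delta m_*)$ disjoint blocks of $k$ charts. By Lemma~\ref{lem:apriori}, every configuration with $m\ge m_*$ has $\sum_{\nu\in B}|x_\nu|^2\le\delta m^2$ for one of them. Apply Lemma~\ref{lem:exchange} to each block.
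\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We average over the direction $z$, as in the Elias-Bassalygo argument of coding theory \cite{Bassalygo}. Choose $y>K^{-1/2}$ and $\epsilon>0$ with
\[
K\big(\cI(y+\epsilon)+\kappa\epsilon\big)<R,
\]
where $\kappa$ attains the supremum defining $\cI(y+\epsilon)$. Given phases $\psi_{\nu j}$, put $z_\nu=K^{-1/2}(\sqrt{w_j}\cos\psi_{\nu j},\sqrt{w_j}\sin\psi_{\nu j})_j$. Then
\[
\frac X{\sqrt K}=\frac1K\sum_{\nu,j}w_j\cos(k_j\cdot\theta^\nu-\psi_{\nu j}).
\]
If the phases are independent and uniform, so are the $nK$ angles in this sum.

Tilt each angle by the density $e^{\kappa\cos(\cdot)}/I_0(\kappa)$, under which its cosine has mean $y+\epsilon$. Since $X/\sqrt K\le1$, the event $X/\sqrt K\ge y$ has tilted probability at least $\epsilon$. By Chebyshev's inequality, the unweighted mean of the cosines exceeds $y+2\epsilon$ with tilted probability at most $\epsilon/2$, for large $n$. Undoing the tilt,
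\[
\E_\psi\,\Prob(X\ge y\sqrt K)\ge\frac\epsilon2\,e^{-nK(\cI(y+\epsilon)+\kappa\epsilon)}>e^{-Rn}
\]
for all $n\ge n_0$, whatever the kernel. Some choice of phases therefore gives $\Prob(X\ge t)>e^{-Rn}$ with $t=y\sqrt K>1$. We may assume $e^{-Rn}\le1/2$. Choose $\delta$ with $t(1-2\delta)>\sqrt{1+\delta}$, and apply Lemma~\ref{lem:exchange} with $p=1-\delta$ and $B$ the set of all charts.
\end{proof}

\subsection{Narrow fields in the low-storage regime}\label{sec:low}

Fix $D,K_0,R$ as in Theorem~\ref{thm:constr}, and put
\[
M=\lceil e^{Rn/D}\rceil,\qquad v=M^{-D},\qquad \cQ=\{\theta:\|\theta\|\le1/(DM)\},
\]
where $\|\theta\|$ is the sup-distance from $0$ on $\T^D$. For large $n$ we have $a/2\le v\le a$. From now on, constants do not depend on $n$, $K$ or $N$. In this subsection $o(\cdot)$ refers to $n\to\infty$.

The product formula $I_0(\kappa)=\prod_l(1+\kappa^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$, shows that
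\begin{equation}\label{eq:concave}
u\mapsto\ln I_0(\sqrt u)\ \text{ is increasing, concave and at most }u/4 .
\end{equation}

\begin{proposition}[Good frequencies]\label{prop:freq}
There are $\gamma,h_0\in(0,1)$, depending only on $D$ and $R$, such that for all large $n$ some frequencies $k_1,\dots,k_n\in\{1,\dots,M\}^D$, with weights $1/n$, have the following properties, uniformly in the unit vector $e\in\R^{2n}$.
\begin{enumerate}
\item[(a)] $\nabla^2\cK\preceq-\frac{M^2}{30}\,\mathrm{Id}$ on $\cQ$, and $\cK\le1-\gamma$ outside the interior of $\cQ$.
\item[(b)] $\E(e\cdot\eta)^2=\frac1{2n}$, and $\ln\E\exp(h\,e\cdot\eta)\le(1+o(1))\frac{h^2}{4n}$ uniformly for $|h|\le h_0n$.
\item[(c)] $\Prob(e\cdot\eta>y)\le\exp\big(-n\min\{\cI(y),R\}+o(n)\big)$ uniformly for $y\in[0,1]$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app}. We fix these frequencies. For a unit vector $z\in\R^{dK}$, write $X_z=\sum_\mu z_\mu\cdot\eta(\theta^\mu)$. For $|h|>h_0n$ we have the trivial bound $\ln\E\exp(h\,e\cdot\eta)\le|h|\le h^2/(h_0n)$. Together with (b) and the independence of the charts, this gives
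\begin{equation}\label{eq:subg}
\Prob(X_z>r)\le e^{-c_0nr^2}\qquad(r\ge0),\qquad c_0=h_0/4 .
\end{equation}
So there is a constant $r_1\ge1$ with
\begin{equation}\label{eq:far}
\E\big[e^{2X_z};\,X_z>r_1\big]\le v^2 .
\end{equation}
Since $z\cdot x(\rho)\le r_1m(\rho)+\E(X_z-r_1)_+$, every profile satisfies
\begin{equation}\label{eq:rad}
|x(\rho)|\le C_1\max\{m(\rho),v^2\},\qquad C_1=r_1+1 .
\end{equation}

Let $\varepsilon\in(0,1/4)$ be a sufficiently small constant, depending only on $D,R,K_0$, and set
\[
\lambda=2-\varepsilon .
\]
The condition $R<R_{K_0}$ is used only in the next lemma.

\begin{lemma}[Mixtures are too rare]\label{lem:rare}
There is $c>0$ such that, for large $n$ and all finite $K\le K_0$, every unit vector $z$ with $\max_\mu|z_\mu|\le1-3\varepsilon$ satisfies $\Prob(X_z>1-2\varepsilon)\le ve^{-cn}$.
\end{lemma}

\begin{proof}
Put $t=1-2\varepsilon$ and write $X_z=\sum_\mu|z_\mu|X_\mu$, where $X_\mu=e_\mu\cdot\eta(\theta^\mu)$ for a unit vector $e_\mu$. If $K_0<\infty$, call all charts large. If $K_0=\infty$, call $\mu$ large when $|z_\mu|>h_0/2$. In both cases the number of large charts is bounded. Define $y_R$ by $\cI(y_R)=R$.

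Suppose that $X_z>t$ and that $X_\mu>y_R$ for a large chart $\mu$. Since $X_\mu\le1$, the other charts contribute more than $\varepsilon$ to $X_z$. By (c), \eqref{eq:subg} and independence, this has probability at most $\exp(-Rn-c_0\varepsilon^2n+o(n))$.

It remains to bound the probability $P$ that $X_z>t$ and $X_\mu\le y_R$ for every large $\mu$. For bounded $\kappa\ge0$, property (c) and the definition of $\cI$ give
\[
\E\big[e^{n\kappa X_\mu};X_\mu\le y_R\big]\le1+n\kappa\int_0^{y_R}e^{n\kappa y}\,\Prob(X_\mu>y)\,dy\le e^{o(n)}I_0(\kappa)^n .
\]
If $K_0<\infty$, Chernoff's bound and \eqref{eq:concave} yield
\[
\ln P\le-n\kappa t+n\sum_\mu\ln I_0(\kappa|z_\mu|)+o(n)\le-n\big[\kappa t-K_0\ln I_0(\kappa/\sqrt{K_0})\big]+o(n).
\]
The best $\kappa$ makes the bracket equal to $K_0\,\cI(t/\sqrt{K_0})$, which exceeds $R$ for small $\varepsilon$.

If $K_0=\infty$, take $\kappa=2t$. Use $\ln I_0(r)\le r^2/4$ for the large charts and (b) for the others. This gives $\ln P\le-n\kappa t+n\kappa^2/4+o(n)=-nt^2+o(n)$, and $t^2>R$ for small $\varepsilon$.
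\end{proof}

We now show that any competitive profile can be improved by discarding all charts but one.

\begin{proposition}[Rigidity]\label{prop:rigid}
For every $c_1>0$ there is $A$ such that the following holds for large $n$ and all finite $K\le K_0$. Let $\rho$ be a profile with $m\ge c_1v$ and $|x|\ge(1-\varepsilon)m$. Then $m\le v$, and there are a chart $\mu$ and a level $t\in[0,m]$ such that, with $f=x_\mu\cdot\eta-t$, the field $S=\{f>0\}$ is convex, has volume $m$ and lies in a translate of $\cQ$. Moreover
\begin{equation}\label{eq:band}
\vol\{|f|\le r\}\le Ar\qquad(0\le r\le\gamma m/4).
\end{equation}
Finally, viewing $f$ and $\one_S$ as functions of $\theta^\mu$, the quantity $T=\E\big[|\rho-\one_S|\,|f|\big]$ satisfies
\begin{equation}\label{eq:gap}
\sum_{\nu\ne\mu}|x_\nu|^2\le T\le\cE(\one_S)-\cE(\rho).
\end{equation}
\end{proposition}

\begin{proof}
{\em One chart dominates.} Take $z=x/|x|$. By \eqref{eq:far},
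\[
\varepsilon m\le\E\big[\rho\,(X_z-1+2\varepsilon)\big]\le r_1\Prob(X_z>1-2\varepsilon)+v^2 .
\]
Since $m\ge c_1v$, Lemma~\ref{lem:rare} forces $|z_\mu|>1-3\varepsilon$ for some $\mu$. With \eqref{eq:rad} we get
\begin{equation}\label{eq:b}
|x_\mu|\ge(1-4\varepsilon)m,\qquad b^2:=\sum_{\nu\ne\mu}|x_\nu|^2\le6\varepsilon C_1^2m^2 .
\end{equation}

{\em Shape of the field.} Let $y=x_\mu/m$ and $F=y\cdot\eta$, and note that $|y|\le1$. Under the probability density $\rho/m$, the mean of $F(\theta^\mu)$ is $|y|^2\ge1-8\varepsilon$. Translate so that $F$ is maximal at $0$. Then $F(0)\ge1-8\varepsilon$, so $|y-\eta(0)|\le4\sqrt\varepsilon$. The second derivatives of $\eta$ in unit directions have norm at most $DM^2$. Hence
\[
|F-\cK|\le4\sqrt\varepsilon,\qquad\|\nabla^2(F-\cK)\|_{\rm op}\le4\sqrt\varepsilon DM^2,\qquad\|\nabla^2F\|_{\rm op}\le DM^2 .
\]
For small $\varepsilon$, property (a) shows that $\nabla^2F\preceq-\frac{M^2}{60}\,\mathrm{Id}$ on $\cQ$, and that $F\le F(0)-\gamma/2$ outside its interior.

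For $0<u\le\gamma/2$, the set $S_u=\{F>F(0)-u\}$ is therefore a convex subset of $\cQ$. It lies between the balls of radii $\sqrt{2u/D}/M$ and $\sqrt{120u}/M$. Its volume $V(u)$ is continuous in $u$ and comparable to $u^{D/2}v$, with constants depending only on $D$. By Markov's inequality, $S_{16\varepsilon}$ carries at least half of the mass of $\rho$. Thus
\[
m\le2V(16\varepsilon)\le\min\{v,V(\gamma/4)\}
\]
for small $\varepsilon$. Choose $u_0\le\gamma/4$ with $V(u_0)=m$, and put $t=m(F(0)-u_0)$, so that $S=S_{u_0}$. Since $m\ge c_1v$, the number $u_0$ is bounded below by a positive constant.

Concavity of $F$ gives $(u/u')S_{u'}\subset S_u$ for $u<u'\le\gamma/2$, so $V(u)/u^D$ is non-increasing. For $u\le\gamma/4$ it follows that
\[
\vol\{|f|\le mu\}\le m\big[(1+u/u_0)^D-(1-u/u_0)_+^D\big]\le Amu ,
\]
which is \eqref{eq:band}.

{\em Removal of the other charts.} Let $W=\sum_{\nu\ne\mu}x_\nu\cdot\eta(\theta^\nu)$. It is centred and independent of $\theta^\mu$, so $b^2=\E[\rho W]=\E[(\rho-\one_S)W]$. We may assume $b>0$ when proving $b^2\le T$. Then
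\[
2b^2-T\le\E\big(2|W|-|f|\big)_+=\int_0^\infty\Prob(2|W|>r)\,\vol\{|f|<r\}\,dr .
\]
By \eqref{eq:band} and (b), the range $r\le\gamma m/4$ contributes at most $2A\,\E W^2=Ab^2/n$. By \eqref{eq:subg}, the remaining range contributes at most
\[
\int_{\gamma m/4}^\infty2e^{-c_0nr^2/(4b^2)}dr\le\frac{16\,b^2}{c_0\gamma\,nm}\exp\Big(-\frac{c_0\gamma^2m^2}{64\,b^2}\,n\Big).
\]
By \eqref{eq:b}, the exponential is at most $e^{-2Rn}$ for small $\varepsilon$. Since $m\ge c_1v$, this contribution is $o(b^2)$. Hence $2b^2-T\le b^2$ for large $n$, that is, $b^2\le T$.

Finally, let $\tilde x=\E[\one_S\eta]$. The profiles $\rho$ and $\one_S$ have the same mass, so $T=\E[(\one_S-\rho)f]=x_\mu\cdot(\tilde x-x_\mu)$. Therefore
\[
\cE(\one_S)-\cE(\rho)=|\tilde x|^2-|x_\mu|^2-b^2\ge2T-b^2\ge T .\qedhere
\]
\end{proof}

None of the smallness conditions on $\varepsilon$ involved $c_1$, which we can now choose. Let $\cE_*$ be the maximum of $\cE$ for $K=1$; it is attained, by weak compactness. Any two points of a cube of side $\sqrt\varepsilon/(DM)$ satisfy $\cK(\theta-\theta')\ge1-\varepsilon/2$. Testing with this cube gives
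\[
\cE_*\ge c_*v^2,\qquad c_*=\frac\varepsilon2\Big(\frac{\sqrt\varepsilon}{2\pi D}\Big)^{2D}.
\]
We set
\[
m_0=\frac{\sqrt{c_*}}{4C_1}\,v,\qquad c_1=\frac{\sqrt{c_*}}{8C_1^2},\qquad E_*=-\frac{\cE_*}2 .
\]

\begin{corollary}\label{cor:exact}
For large $n$ and every finite $K\le K_0$, the maximum of $\cE$ equals $\cE_*$. Every maximizer is almost everywhere the indicator of a convex field, of volume between $m_0$ and $v$, in a single chart.
\end{corollary}

\begin{proof}
If $\cE(\rho)\ge\cE_*$, then $|x|\ge\sqrt{1-\varepsilon}\,m$, and $m>m_0$ by \eqref{eq:rad}. Proposition~\ref{prop:rigid} gives $\cE_*\ge\cE(\one_S)\ge\cE(\rho)+T$, so $T=0$.
\end{proof}

For these kernels the one-chart reduction is thus exact at zero noise. We let $S_*$ be one of the optimal fields. Its translates are also optimal fields.

\subsection{Narrow fields in the high-storage regime}\label{sec:high}

From now on $n$ is fixed and $o(1)$ refers to $N\to\infty$. Proposition~\ref{prop:rigid} is uniform in $K$, so it remains to approximate configurations by profiles, with an error that is small compared with the activity.

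\begin{lemma}\label{lem:transfer}
There are $c_2,C_2>0$ such that, for $0<\tau<1/2$ and $K\le c_2\tau^3vN/n$, the following holds with high probability. For every configuration $s$, with $m'=\max\{m(s),m_0\}$, there is a profile $\rho$ such that
\[
m(\rho)\le m',\qquad|x(s)-x(\rho)|\le C_2\tau m' .
\]
\end{lemma}

\begin{proof}
Fix one of the at most $N+1$ possible values of $m'$. The set $\mathcal Z=\{x(\rho):m(\rho)\le m'\}$ is compact and convex. By \eqref{eq:rad}, it lies in the ball of radius $C_1m'$.

For a unit vector $z$, let $t\ge0$ be minimal with $\Prob(X_z>t)\le m'$, and put $Y=(X_z-t)_+$. Being a non-constant trigonometric polynomial, $X_z$ has no atoms. So either $t=0$ or $\Prob(X_z>t)=m'$. The profile $\one_{\{X_z>t\}}$ thus gives a point $x^z\in\mathcal Z$ with $z\cdot x^z=tm'+\E Y$. On the other hand, every $s$ with $m(s)\le m'$ satisfies
\[
z\cdot x(s)\le tm'+\frac1N\sum_iY_i ,
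\]
where $Y_i$ is the value of $Y$ at neuron $i$.

By \eqref{eq:far}, $\E[Y^2e^Y]\le e^{2r_1}m'+v^2\le Cm'$. Hence $\ln\E e^{h(Y-\E Y)}\le Ch^2m'$ for $0\le h\le1$, and
\[
\Prob\Big(\frac1N\sum_iY_i>\E Y+\tau m'\Big)\le e^{-c\tau^2m_0N}.
\]
A $\tau$-net of the unit sphere of $\R^{2nK}$ can be chosen with at most $(3/\tau)^{2nK}\le e^{6nK/\tau}$ points. For small $c_2$, a union bound shows that, with high probability, $z\cdot(x(s)-x^z)\le\tau m'$ for all $s$ and all $z$ in the net.

Suppose that $x(s)$ is at distance $\Delta>0$ from $\mathcal Z$. Let $z_0$ be the unit vector pointing to $x(s)$ from its projection on $\mathcal Z$, and let $z$ be a net point within $\tau$ of $z_0$. Then
\[
\Delta\le z_0\cdot(x(s)-x^z)\le\tau m'+\tau(\Delta+2C_1m'),
\]
which gives the claim with $C_2=2+4C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constr}]
Write $\cE_N=-2H_N/N$. For the coherent state of a translate of $S_*$ in chart $\mu$, the uniform law of large numbers gives
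\[
\cE_N\ge|x_\mu|^2-(\lambda-1)m^2=\cE_*+o(1).
\]
This is (i).

Let $\tau$ be a small constant, to be chosen in terms of $\delta$. The constants $C$ below do not depend on $\tau$. Associate a profile $\rho$ with each $s$ by Lemma~\ref{lem:transfer}. If $m(s)\le m_0$, then $|x(s)|\le2C_1m_0$, so $\cE_N(s)\le\cE_*/4$. If $m(s)>m_0$ and $|x(\rho)|<(1-\varepsilon)m(s)$, then
\begin{equation}\label{eq:neg}
\cE_N(s)\le\big[(1-\varepsilon+C_2\tau)^2-(1-\varepsilon)\big]m(s)^2\le-\frac\varepsilon2m(s)^2 .
\end{equation}
In the remaining case, \eqref{eq:rad} gives $m(\rho)\ge m(s)/(2C_1)\ge c_1v$, and also $|x(\rho)|\ge(1-\varepsilon)m(\rho)$. So Proposition~\ref{prop:rigid} applies to $\rho$, and in particular $m(s)\le2C_1v$.

Suppose now that $\cE_N(s)\ge\cE_*-\tau v^2$. For small $\tau$ only the last case is possible, and \eqref{eq:gap} yields
\[
\cE_*-\tau v^2\le\cE_N(s)\le\cE_*-T-(1-\varepsilon)\big(m(s)^2-m(\rho)^2\big)+C\tau v^2 .
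\]
Therefore $T\le C\tau v^2$ and $0\le m(s)-m(\rho)\le C\tau v$. By \eqref{eq:gap} and Lemma~\ref{lem:transfer}, the cross-talk of $s$ relative to $\mu$ is at most $C\tau v^2$.

Next, $T=\E f_+-|x_\mu(\rho)|^2+t\,m(\rho)$. The same identity for the configuration reads
\[
\frac1N\sum_i\big|s_i-\one_S(\theta_i^\mu)\big|\,|f(\theta_i^\mu)|=\frac1N\sum_if_+(\theta_i^\mu)-x_\mu(\rho)\cdot x_\mu(s)+t\,m(s).
\]
The right-hand side is at most $T+C\tau v^2+o(1)$. Split the neurons according to whether $|f(\theta_i^\mu)|\le\sqrt\tau\,v$, and use \eqref{eq:band}:
\[
\frac1N\sum_i\big|s_i-\one_S(\theta_i^\mu)\big|\le A\sqrt\tau\,v+\frac{C\tau v^2}{\sqrt\tau\,v}+o(1).
\]
Since $m(s)>m_0$ and $m_0/v$ is constant, (ii) follows by taking $\tau$ small in terms of $\delta$.

For (iii), note that $Z_N\ge\exp(\beta N(\cE_*-o(1))/2)$ by (i). There are at most $e^{CnvN}$ configurations with $m\le2C_1v$. Those among them with $\cE_N<\cE_*-\tau v^2$ have total Gibbs weight at most
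\[
\exp\big(N[Cnv-\beta\tau v^2/2+o(1)]\big).
\]
For each $m>2C_1v$ there are at most $e^{CnmN}$ configurations, all satisfying \eqref{eq:neg}. They contribute to $Z_N$ at most $\exp(Nm[Cn-\beta\varepsilon m/4])$. Both parts are negligible when $\beta\ge C'n/(\tau v)$, for a large constant $C'$.

To use a single constant in (ii) and (iii), observe that the last argument works with the energy window $\tau v^2$ replaced by $2a^2/C_\delta$, provided that $\beta\ge C''C_\delta\,n/a$. Thus the constant in (iii) is a fixed multiple of the one in (ii). This is how the symbol $C$ in (iii) is to be read: it may be larger than in (ii), and it is again independent of $n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The stored charts that are not being retrieved limit the precision of a Battaglia-Treves network even at zero load. When their number diverges, an equilibrium bump cannot be narrower than $e^{-(1+o(1))d/2}$, whatever the environment and the embedding. On flat tori, kernels with random frequencies approach this exponent, which does not depend on the dimension of the torus. The Hamiltonian of \cite{CTAB} can therefore support exponentially narrow place fields at positive load, once the environment is suitably wound in $S^{d-1}$.

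Three restrictions should be kept in mind. The lower bounds concern equilibrium, and they do not exclude narrower metastable bumps. The construction is probabilistic and needs large $d$, with $N\to\infty$ taken first. The load and the noise that it tolerates are positive, but they shrink with the field size. Finding the narrowest metastable bump, and the best kernel for small $d$, are natural next questions.

\appendix

\section{Choice of the frequencies via the probabilistic method}\label{app}

We prove Proposition~\ref{prop:freq}. Draw $k_1,\dots,k_n$ independently and uniformly from $\{1,\dots,M\}^D$. We show that each property holds with probability tending to one as $n\to\infty$.

\paragraph{An estimate for free tuples.}
For one such frequency $k$ and $\varphi\ne0$,
\begin{equation}\label{eq:dir}
|\E_ke^{ik\cdot\varphi}|\le\frac{|\sin(M\|\varphi\|/2)|}{M\sin(\|\varphi\|/2)}\le\frac\pi{M\|\varphi\|}.
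\end{equation}
Given an integer $Q$, call $(\theta_1,\dots,\theta_L)$ {\em free} if $\|\sum_l\ell_l\theta_l\|\ge Q/M$ for every non-zero integer vector $\ell\in[-Q,Q]^L$. Expand $e^{\kappa\cos\psi}=\sum_{q\in\mathbb Z}I_q(\kappa)e^{iq\psi}$; the coefficients are non-negative and sum to $e^\kappa$. For a free tuple and any phase $\psi$, \eqref{eq:dir} gives
\[
\E_k\prod_{l\le L}e^{\kappa\cos(k\cdot\theta_l-\psi)}\le I_0(\kappa)^L+\frac\pi Qe^{L\kappa}+Le^{(L-1)\kappa}\sum_{|q|>Q}I_q(\kappa)\le2I_0(\kappa)^L .
\]
The last inequality holds for all $\kappa$ in a given bounded interval, once $Q$ is large in terms of $L$ and that interval.

Consider a function
\begin{equation}\label{eq:X}
X(\theta)=\frac1n\sum_jg_j\cos(k_j\cdot\theta-\psi_j),\qquad 0\le g_j\le g_{\max},\qquad\frac1n\sum_jg_j^2\le1,
\end{equation}
with deterministic $g_j,\psi_j$, and fix $y\in[0,1)$. By \eqref{eq:concave}, $\prod_jI_0(\kappa g_j)\le I_0(\kappa)^n$. For $Q$ large in terms of $L,y,g_{\max}$, Chernoff's bound therefore gives, for every free tuple,
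\begin{equation}\label{eq:free}
\Prob_k\big(X(\theta_l)>y\text{ for all }l\le L\big)\le2^ne^{-Ln\cI(y)} .
\end{equation}

\paragraph{Property (a).}
The covariance of $k$ is $\frac{M^2-1}{12}\,\mathrm{Id}$. So $\frac1n\sum_jk_jk_j^{\mathsf T}\succeq\frac{M^2}{15}\,\mathrm{Id}$ with probability tending to one. On $\cQ$ we have $|k_j\cdot\theta|\le1$, hence $\cos k_j\cdot\theta\ge1/2$, and the Hessian bound follows.

By \eqref{eq:dir}, there is $\gamma_0>0$ such that $\E_k\cK(\theta)\le1-\gamma_0$ whenever $\|\theta\|\ge1/(DM)$. Choose $y_0$ with $\cI(y_0)=R+1$, and choose $Q$ for $L=1$, $y=y_0$ and $g_{\max}=1$. Put $\gamma=\min\{(1-y_0)/2,\gamma_0/4\}$. Take a maximal $\gamma/(DM)$-separated subset of $\{\|\theta\|\ge1/(DM)\}$; it has $O(e^{Rn})$ points.

By \eqref{eq:free}, the probability that $\cK>y_0$ at one of its free points is $O((2/e)^n)$. A point that is not free lies within $Q/M$ of a torsion point of order at most $Q$. The subset has only $O(1)$ such points, and by Chebyshev's inequality $\cK\le1-\gamma_0/2$ at all of them with probability tending to one. Thus $\cK\le1-2\gamma$ on the subset. Since $\cK$ is $DM$-Lipschitz for the sup-distance, (a) follows.

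\paragraph{Property (b).}
At most $(e(2+\sigma)/\sigma)^{\sigma n}$ non-zero vectors $\ell\in\mathbb Z^n$ have $\sum_j|\ell_j|\le\sigma n$. Each satisfies $\sum_j\ell_jk_j=0$ with probability at most $v$. For a small constant $\sigma\in(0,1)$, no such relation holds, with probability tending to one.

In that case, the moments of $e\cdot\eta$ up to order $\sigma n$ are the same as if the angles $k_j\cdot\theta$ were independent and uniform. In particular the variance is $1/(2n)$. For independent angles, the odd moments vanish and the Laplace transform is at most $e^{h^2/(4n)}$, by \eqref{eq:concave}. Put $h_0=\sigma/6$. Since $|e\cdot\eta|\le1$, for $|h|\le h_0n$ and large $n$ we get
\[
\E\exp(h\,e\cdot\eta)\le e^{h^2/(4n)}+\sum_{q>\sigma n}\frac{|h|^q}{q!}\le e^{h^2/(4n)}+h^2\,2^{1-\sigma n},
\]
which proves (b).

\paragraph{Property (c).}
We adapt the Zyablov-Pinsker argument for list decoding of random linear codes \cite{ZP}, with free tuples in place of linearly independent ones. Fix $\epsilon>0$. Every $e\cdot\eta$ has the form \eqref{eq:X}, apart from the bound $g_{\max}$. Delete the terms with $g_j>1/\epsilon$, and round the other $g_j$ and the $\psi_j$ down to multiples of $\epsilon$. This changes the function by at most $3\epsilon$. It leaves at most $e^{C_\epsilon n}$ choices of $(g,\psi)$, which do not depend on the frequencies.

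Fix one choice and a multiple $y\in[0,1)$ of $\epsilon$. Take $L>(C_\epsilon+1)/\epsilon$, and put $\zeta=\exp(-n\min\{\cI(y),R\}+\epsilon n)$. Suppose that $\{X>y\}$ has volume at least $\zeta$, and choose $\theta_1,\dots,\theta_L$ in it successively. Multiplication by a non-zero integer preserves volume on $\T^D$. Hence, at each step, freeness excludes a volume at most
\[
(2Q+1)^L\Big(\frac Q{\pi M}\Big)^D=O(v),
\]
which is less than $\zeta/2$ for large $n$. The free tuples in $\{X>y\}^L$ then have volume at least $(\zeta/2)^L$. By \eqref{eq:free}, Fubini's theorem and Markov's inequality,
\[
\Prob_k\big(\vol\{X>y\}\ge\zeta\big)\le(2/\zeta)^L\,2^ne^{-Ln\cI(y)}\le2^{n+L}e^{-L\epsilon n}.
\]
A union bound over $(g,\psi)$ and $y$ shows that, with probability tending to one,
\[
\vol\{e\cdot\eta>y+3\epsilon\}\le\exp\big(-n\min\{\cI(y),R\}+\epsilon n\big)
\]
for all unit vectors $e$ and all such $y$. The function $\min\{\cI,R\}$ is uniformly continuous on $[0,1]$. Letting $\epsilon\to0$ slowly with $n$ proves (c). \qed

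\end{document}
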